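\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tAlg}{\tau_{\mathrm{Alg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Stopping Time Bound for\\ Assemble-To-Order Systems with Joint Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bu\v si\'c and Coupechoux bounded the mean stopping time of their aggregated envelope algorithm, with its componentwise stopping rule, for assemble-to-order systems with partial order service and joint returns. Their theorem assumes that the item types form a lightly loaded group followed by a heavily loaded one. We give a short, self-contained proof under the same assumptions. It works directly from the definition of the envelope, without computing its transitions or comparing it with other chains. It also replaces the capacities of the lightly loaded types by harmonic numbers. In particular, for fixed rates and a fixed number of types, if the return rate exceeds the total rate at which items are demanded, the mean coupling time is $O(|C|\log|C|)$ in the total capacity $|C|$. The original bound was $O(|C|^2)$.
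\end{abstract}

\noindent\textbf{Keywords:} exact simulation; bounding chains; drift; assemble-to-order systems

\section{Introduction}

Coupling from the past \cite{PW96} produces exact samples from the stationary distribution of a finite Markov chain. It drives the trajectories from all initial states with the same random events, starting early enough for them to merge by time $0$. When there are too many trajectories to follow, one follows a set that contains them all. Such bounding chains were developed in \cite{KM00} and \cite{Hu04}, and in the form of lattice intervals, or envelopes, in \cite{BGP12}. The number of events needed is a separate question, studied for monotone queueing networks in \cite{Do06} and \cite{AG11}.

In an Assemble-To-Order (ATO) system with joint returns, items that leave the stock together also come back together. We consider Partial Order Service (POS), in which a customer takes whichever of the requested items are in stock. The state has one coordinate for each nonempty set of item types. \cite{BC11} and \cite{BC14} handle this with \emph{aggregated envelopes}, which bound only the number of items of each type in use. The main complexity result of \cite{BC14} is its Theorem~22. It bounds the mean time until the envelope has closed at least once on each component, provided that the first types are lightly loaded and the others heavily loaded. Its companion, Theorem~23, bounds the coupling time of the original chain when all types are in the first group.

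The proof in \cite{BC14}, the only one we know, first determines the transitions of the envelope exactly. This takes a supremum chain, an infimum chain whose formula rests on the construction of an extremal state, and the lower envelope of that non-monotone chain. The hitting times are then estimated through two further monotone models. We contribute the following.
\begin{itemize}
\item We prove both theorems without any of these objects (Table~\ref{tab}). A drift estimate needs only a few events that surely move an endpoint in the right direction, and a count of those that might move it in the wrong one. Both are visible from the definition of the envelope.
\item Under the same assumptions, we replace the capacity $C_i$ of each lightly loaded type by $1+\frac12+\dots+\frac1{C_i}$. This adds no step to the proof.
\end{itemize}

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|p{8.2cm}|l|}
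\hline
 & Steps in \cite{BC14} & Replaced here by\\
\hline
Upper endpoint & Formula for the supremum chain (Lemma 18), its monotonicity (Proposition 19), reduction to a model with individual returns (Proposition 24, Lemma 25) & Lemma~\ref{lem:step}(a),(b)\\
\hline
Lower endpoint & Formula for the infimum chain (Lemma 20), its lower envelope (Lemma 21), comparison with a monotone chain (Lemma 26) & Lemma~\ref{lem:step}(a),(c)\\
\hline
\end{tabular}
\caption{\label{tab}What each proof needs besides the standard drift bound.}
\end{table}

The event representation and the hypotheses are those of Bu\v si\'c and Coupechoux. So is the plan of using a drift bound to send the upper endpoint to zero on lightly loaded types, and the lower endpoint to capacity on the others. Rescaling a potential by harmonic numbers is familiar from the coupon collector problem and from variable drift theorems (see \cite[Section~3.2]{Le17}). For one item type the model is an Erlang loss queue, whose logarithmic mixing time in continuous time is known (see for instance \cite[Appendix~A]{OT20}).

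Section~\ref{sec:env} recalls aggregated envelopes and proves the drift bound. Section~\ref{sec:ato} describes the model and proves the two theorems. Section~\ref{sec:concl} comments on the scope of the argument.

\section{Aggregated envelopes and hitting times}\label{sec:env}

\subsection{The envelope chain}

Consider a Markov chain on a finite set $\cN$, given by a transition function $g:\cN\times\cE\to\cN$ and i.i.d.\ events from a finite set $\cE$. Let $\I=\{1,\dots,I\}$, let $C=(C_1,\dots,C_I)$ be a vector of positive integers, and let $\psi$ map $\cN$ onto $\cX=\prod_{i\in\I}\{0,\dots,C_i\}$. We give $\cX$ the product order.

For $m\le M$ in $\cX$ and $a\in\cE$, the \emph{aggregated envelope} $H([m,M],a)=[m',M']$ is defined by
\begin{equation}\label{eq:H}
m'_p=\min_{n:\ m\le\psi(n)\le M}\psi_p(g(n,a)),\qquad
M'_p=\max_{n:\ m\le\psi(n)\le M}\psi_p(g(n,a)),\qquad p\in\I.
\end{equation}
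This is the definition in \cite[Section~5.2]{BC14}, with the extrema over $x\in[m,M]$ and over $n\in\psi^{-1}(x)$ written as one. The \emph{envelope chain} starts from $[0,C]$ and applies $H$ at each event. It is a Markov chain on the finite set of intervals. By induction, it contains the projection of every trajectory driven by the same events.

Say that component $p$ \emph{closes} when $m_p=M_p$. The stopping time $\tAlg$ is the first time by which every component has closed at least once.

Algorithm~4 of \cite{BC14} applies this rule from the past. It runs the envelope chain from time $-t$ to time $0$, doubling $t$ until every component has closed, and returns the final interval. The direction of time does not matter for our bounds. Indeed, $H$ preserves inclusion, so a run started earlier closes a component whenever a later run does. The least sufficient length is therefore at most $t$ exactly when the run from $-t$ closes every component, and this has probability $\Pb(\tAlg\le t)$.

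\subsection{A drift bound}

For a Markov chain $(Z_t)$ and a function $V$, write $\Delta V(z)=\Eb[V(Z_1)-V(z)\mid Z_0=z]$. Our only probabilistic tool is the classical estimate behind Foster's criterion.

\begin{lemma}\label{lem:drift}
Let $(Z_t)$ be a finite Markov chain started at $z_0$, let $V\ge0$, and let $T$ be the first time at which $V(Z_t)=0$. If $\Delta V(z)\le-\epsilon<0$ whenever $V(z)>0$, then $\Eb[T]\le V(z_0)/\epsilon$.
\end{lemma}

\begin{proof}
Summing the mean increments before $T$ gives
$0\le\Eb[V(Z_{t\wedge T})]\le V(z_0)-\epsilon\sum_{s=0}^{t-1}\Pb(T>s)$.
Let $t\to\infty$.
\end{proof}

\section{ATO-POS with joint returns}\label{sec:ato}

\subsection{Model description}

There are $C_i$ items of type $i\in\I$, and $|C|=\sum_iC_i$ in all. For each nonempty $A\subseteq\I$, customers who want one item of each type in $A$ arrive at rate $\lambda_A\ge0$. The requested items that are in stock, if any, leave as one \emph{batch}. Each batch returns at rate $\mu>0$. Put $\lambda_i=\sum_{A\ni i}\lambda_A$.

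A state $n=(n_A)$ records the number of outstanding batches of each composition $A$. Its projection $x=\psi(n)$ is given by $x_i=\sum_{A\ni i}n_A$, the number of batches that contain type $i$. The state space $\cN$ consists of all $n$ with $\psi(n)\le C$.

\subsection{Discrete event representation}

Let \emph{list $i$} consist of the outstanding batches whose smallest type is $i$, sorted according to a fixed order on their compositions. (A particular lexicographic order is used in \cite[Section~6.2]{BC14}. Any order will do here.) Every batch in list $i$ contains type $i$, and any other batch containing type $i$ also contains a smaller type. Hence
\begin{equation}\label{eq:list}
\text{list $i$ has at most $x_i$ entries, and exactly $x_i$ if $x_k=0$ for all $k<i$.}
\end{equation}
The chain is uniformized at rate $\Lambda=\sum_A\lambda_A+\mu|C|$, with the following events.
\begin{itemize}
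\item \emph{Arrivals.} The event $d_A$ has probability $\lambda_A/\Lambda$. It adds the batch $\{i\in A:x_i<C_i\}$, unless this set is empty.
\item \emph{Services.} For $i\in\I$ and $1\le j\le C_i$, the event $r^i_j$ has probability $\mu/\Lambda$. It removes the $j$-th batch of list $i$, if there is one.
\end{itemize}
By \eqref{eq:list}, each outstanding batch is removed by exactly one service, so the rates are those of the model.

\subsection{One step of the envelope chain}

\begin{lemma}\label{lem:step}
Let $[m',M']=H([m,M],a)$ and $p\in\I$.
\begin{itemize}
\item[(a)] If $a=d_A$, then $m'_p=\min(m_p+\one_{\{p\in A\}},C_p)$ and $M'_p=\min(M_p+\one_{\{p\in A\}},C_p)$.
\item[(b)] If $a=r^i_j$, then $M'\le M$. If also $j\le M_i$ and $M_k=0$ for all $k<i$, then $M'_i\le M_i-1$.
\item[(c)] If $a=r^i_j$, then $m'_p\ge m_p-1$. If also $i>p$, or $i=p$ and $j>m_p$, then $m'_p\ge m_p$.
\end{itemize}
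\end{lemma}

\begin{proof}
Take any state $n$ with $x=\psi(n)\in[m,M]$, and put $x'=\psi(g(n,a))$. By \eqref{eq:H}, it is enough to examine $x'$.

(a) We have $x'_p=\min(x_p+\one_{\{p\in A\}},C_p)$, a nondecreasing function of $x_p$.

(b) A service adds nothing, so $x'\le x\le M$. For the second claim, only the case $x_i=M_i$ needs attention. There list $i$ has $M_i\ge j$ entries by \eqref{eq:list}. One of them is removed, and $x'_i=M_i-1$.

(c) A service removes at most one batch, so $x'_p\ge x_p-1$. If $i>p$, no batch of list $i$ contains type $p$, so $x'_p=x_p$. If $i=p$ and $j>m_p$, then either nothing is removed, or $x_p\ge j$ by \eqref{eq:list} and $x'_p\ge j-1\ge m_p$.
\end{proof}

\subsection{Bound for the stopping time}

The hypotheses of \cite[Theorem~22]{BC14} are that $\I=\I_0\cup\I_C$, where
\begin{itemize}
\item[(i)] $\delta_0:=\mu-\sum_{i\in\I_0}\lambda_i>0$;
\item[(ii)] $\delta_p:=\lambda_p-\mu\,(C_1+\dots+C_p-1)>0$ for every $p\in\I_C$;
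\item[(iii)] $i\le p$ whenever $i\in\I_0$ and $p\in\I_C$.
\end{itemize}
Either set may be empty. By (iii), $\I_0$ is an initial segment of $\I$. Let $h(k)=\sum_{\ell=1}^k1/\ell$, with $h(0)=0$.

\begin{theorem}\label{th:main}
Under (i)--(iii),
\[
\Eb[\tAlg]\;\le\;\frac{\Lambda}{\delta_0}\sum_{i\in\I_0}h(C_i)+\sum_{p\in\I_C}\frac{\Lambda}{\delta_p}\,C_p .
\]
\end{theorem}

Since $h(C_i)\le C_i$, this implies \cite[Theorem~22]{BC14}, which is the same inequality with $C_i$ in place of $h(C_i)$.

\begin{proof}
We apply Lemma~\ref{lem:drift} to the envelope chain itself, with the functions
\[
V_0=\sum_{i\in\I_0}h(M_i)\qquad\text{and}\qquad V_p=C_p-m_p\quad(p\in\I_C).
\]
Let $T_0$ and $T_p$ be the first times at which they vanish. All components in $\I_0$ close at time $T_0$, and component $p$ closes at time $T_p$. Hence $\tAlg\le T_0+\sum_{p\in\I_C}T_p$.

\emph{Upper endpoint.} Suppose $V_0>0$, and let $i$ be the smallest type with $M_i>0$. Then $i\in\I_0$, since $\I_0$ is an initial segment. By Lemma~\ref{lem:step}(a), the arrival $d_A$ raises $V_0$ by at most $|A\cap\I_0|$. By (b), no service raises $V_0$, and each of the $M_i$ services $r^i_1,\dots,r^i_{M_i}$ lowers it by at least $1/M_i$. Thus
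\[
\Lambda\,\Delta V_0\le\sum_A\lambda_A|A\cap\I_0|-\mu=-\delta_0,
\]
and Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:T0}
\Eb[T_0]\le\frac{\Lambda}{\delta_0}\sum_{i\in\I_0}h(C_i).
\end{equation}

\emph{Lower endpoint.} Suppose $V_p>0$, that is, $m_p<C_p$. By (a), the arrival $d_A$ lowers $V_p$ by $\one_{\{p\in A\}}$. By (c), a service raises $V_p$ by at most $1$, and only the $r^i_j$ with $i\le p$, other than $r^p_{C_p}$, can raise it. There are $C_1+\dots+C_p-1$ of these. Thus
\[
\Lambda\,\Delta V_p\le-\lambda_p+\mu\,(C_1+\dots+C_p-1)=-\delta_p,
\]
and Lemma~\ref{lem:drift} gives $\Eb[T_p]\le\Lambda C_p/\delta_p$. Adding these bounds to \eqref{eq:T0} finishes the proof.
\end{proof}

\subsection{Bound for the coupling time of the original chain}

Let $\tau$ be the least $t$ such that the trajectories started at time $-t$ from all states of $\cN$ agree at time~$0$. The next result implies \cite[Theorem~23]{BC14}, which has $|C|$ in place of $\sum_ih(C_i)$. As in that paper, the point is that only the empty state projects to $0$.

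\begin{theorem}\label{th:orig}
If $\mu>\sum_{i\in\I}\lambda_i$, then
\[
\Eb[\tau]\le\frac{\Lambda}{\mu-\sum_i\lambda_i}\sum_{i\in\I}h(C_i).
\]
\end{theorem}

\begin{proof}
Take $\I_0=\I$ and $\I_C=\emptyset$. If the envelope chain started at time $-t$ reaches $M=0$ by time $0$, all trajectories are empty at that moment and agree from then on. So $\Pb(\tau>t)\le\Pb(T_0>t)$ for every $t$, and \eqref{eq:T0} applies.
\end{proof}

Since $h(k)\le1+\ln k$ for $k\ge1$ and $\Lambda=\sum_A\lambda_A+\mu|C|$, this bound is $O(|C|\log|C|)$ when the rates and the number of types are fixed.

\section{Further remarks and conclusions}\label{sec:concl}

Both theorems count events. To carry out each step of the algorithm quickly, one still uses the formulas for $H$ in \cite[Sections~6.3--6.5]{BC14}. The proof above shows that the bounds on the number of steps do not depend on those formulas, or on the ordering of batches behind them.

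For the same reason, part of the argument passes to Total Order Service, where a demand is lost entirely if one requested item is missing. The services are unchanged, and the only property of arrivals used for \eqref{eq:T0} is $M'_p\le M_p+\one_{\{p\in A\}}$, which still holds. So when $\mu>\sum_i\lambda_i$, the bound of Theorem~\ref{th:orig} holds in that model for both $\Eb[\tau]$ and $\Eb[\tAlg]$. The estimate for heavily loaded types does not carry over, because a shortage of another type can block an arrival to type $p$.

\end{document}
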